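# Parametric Rates and a Phase Transition for Approximate Bayesian Computation via Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian Computation (ABC) via classification keeps a parameter draw when a classifier-based estimate of the Kullback–Leibler (KL) divergence falls below a threshold $\epsilon_n$. Wang, Kaji and Ročková (2022) bounded the KL concentration rate of this method by $\epsilon_n+\delta_n\epsilon_n^{-\kappa}$ for $\epsilon_n\gg\delta_n$, where $\delta_n$ is the estimation error of the classifier and $\kappa$ is a prior mass exponent. We show that the same algorithm attains the rate $\epsilon_n+1/n$, up to an explicit remainder, when the classifier has a fitted intercept and meets a training and an approximation condition. The classifier need not satisfy an entropy bound or be consistent. In smooth models the remainder is zero for ReLU networks of every size, and the ABC posterior approaches the exact posterior in total variation once $n\epsilon_n\to0$. For logistic regression on $k$ features we find the exact rate, limiting shape and acceptance probability. These undergo a phase transition at $\epsilon_n=k/n$, from a Gaussian limit with explicit variance inflation to a uniform limit.

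## 1. Introduction

Let $\mathbf X=(X_1,\dots,X_n)$ be an i.i.d. sample from $P_0=P_{\theta_0}$, a member of a model $\{P_\theta:\theta\in\Theta\subset\mathbb R^d\}$ with densities $p_\theta$. Given a prior $\Pi$, the target of inference is the posterior
$$\Pi(d\theta\mid\mathbf X)\propto p_\theta^{(n)}(\mathbf X)\,\Pi(d\theta).$$
When $p_\theta$ can be simulated but not evaluated, ABC approximates this posterior by retaining prior draws whose fake data resemble $\mathbf X$.

Resemblance can be judged without summary statistics. Jiang et al. (2018) used a nearest-neighbor estimate of the KL divergence, and Gutmann et al. (2018) used classification accuracy. Wang, Kaji and Ročková (2022), henceforth WKR, estimated the KL divergence by the average logit of a classifier trained to separate real from fake data. Building on Kaji and Ročková (2023), their main theorem (Section 3.2 there) places the ABC posterior in a KL neighborhood of size
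$$\epsilon_n+\delta_n\epsilon_n^{-\kappa}+n^{-1/2}\epsilon_n^{-\kappa/2},\tag{1}$$
up to slowly diverging factors, provided $\epsilon_n\gg\delta_n$. In a regular model $\kappa=d$, so (1) is never smaller than $\delta_n^{1/(d+1)}$. The exact posterior has KL rate $1/n$. WKR leave open what happens for thresholds below $\delta_n$.

Related results also tie the resolution of ABC to the noise in its discrepancy. This is so for the Wasserstein bounds of Bernton et al. (2019), the Rademacher complexity bounds of Legramanti et al. (2025), and the minimax rates of Nguyen (2026) for a growing number of summaries. Parametric rates are known for summaries of fixed dimension (Frazier et al., 2018; Li and Fearnhead, 2018). Frazier (2020) obtains them for norms between empirical measures, assuming functional and local limit theorems. Kaji et al. (2023) obtain them for an adversarial point estimator that reuses one set of latent variables. None of these results covers the accept/reject algorithm of WKR below the error of its classifier.

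We prove three results about that algorithm.

1. The KL concentration rate is $\epsilon_n+1/n+\rho_n^2$ for an explicit remainder $\rho_n$ (Theorem 1). In smooth models, $\rho_n=0$ for ReLU networks of any size. For spline classifiers $\rho_n^2\lesssim\delta_n^4\log n$, so the posterior can beat even $\delta_n^2$, the accuracy of the classifier on the KL scale.
2. If $n(\epsilon_n+\rho_n^2)\to0$, the ABC posterior and the exact posterior merge in total variation (Theorem 2).
3. For logistic regression on $k\le n^{1/10}$ features, we determine the rate, shape and simulation cost for thresholds from $1/n$ up to any multiple of $k/n$ (Theorem 3).

The usual argument bounds the numerator and denominator of the ABC posterior separately. That approach loses accuracy at small thresholds, where both are tiny. We instead compare acceptance probabilities at two parameter values by a change of measure. Behind this is the familiar fact that an ABC posterior is a mixture of exact posteriors given accepted fake datasets. We also use an observation from the theory of adversarial networks: a discriminator class controls linear combinations of its members (Liu et al., 2017; Zhang et al., 2018).

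Section 2 describes the algorithm and the training condition. Section 3 states the results, Section 4 applies them to two classifiers, and Section 5 discusses their limits. The main proofs are in the Appendix.

*Notation.* We write $Pf=\int f\,dP$. The empirical measures of the real and fake samples are $\mathbb P_n$ and $\tilde{\mathbb P}_m$, and $\Delta=\mathbb P_n-\tilde{\mathbb P}_m$. Densities are positive and jointly measurable. We set $\ell_\theta=\log(p_\theta/p_0)$, assume that $K_\theta=K(p_0,p_\theta)=-P_0\ell_\theta$ is finite, and define $u_\theta=\ell_\theta/\sqrt{K_\theta}$. If $K_\theta=0$ we take $\ell_\theta=u_\theta=0$. The constant $\Lambda\ge1$ is fixed, $C$ denotes constants free of $n$, and $M_n$ is any sequence tending to infinity. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

## 2. ABC with a Classifier

For a discriminator $D=1/(1+e^{-f})$ with logit $f$, the cross-entropy objective, shifted to vanish at $f=0$, is
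$$\mathbb M(f)=\mathbb P_n\log(2D)+\tilde{\mathbb P}_m\log(2-2D)=\tfrac12\Delta f-(\mathbb P_n+\tilde{\mathbb P}_m)\log\cosh(f/2).\tag{2}$$
Training produces a logit $\hat f$, with discriminator $\hat D$, as a measurable function of the two samples alone. Throughout, $m\ge n$ and $0<\epsilon_n\le1$.

> **Algorithm 1** (WKR). Repeat the following steps.
> 1. Draw $\theta\sim\Pi$ and an i.i.d. sample $\tilde{\mathbf X}$ of size $m$ from $P_\theta$.
> 2. Train $\hat f$ on $(\mathbf X,\tilde{\mathbf X})$ and compute $\hat K=\mathbb P_n\hat f$.
> 3. Keep $\theta$ if $\hat K\le\epsilon_n$.

Let $L_n(\theta)=P_\theta^{(m)}(\hat K\le\epsilon_n)$, with $\mathbf X$ held fixed. The acceptance probability and the ABC posterior are
$$\alpha_n=\int L_n\,d\Pi,\qquad \hat\Pi(S)=\frac1{\alpha_n}\int_SL_n\,d\Pi .$$
If $\alpha_n=0$, we set $\hat\Pi=\Pi$.

**Assumption 1 (Training).** There are a function $F$ with $\sup_\theta P_\theta e^{F/\Lambda}\le2$ and a nonempty, nonrandom set $\mathcal G_n$ of functions with $|g|\le F$ such that, for every pair of samples,

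(i) $(\mathbb P_n+\tilde{\mathbb P}_m)\hat D=1$;

(ii) $\mathbb M(\hat f)\ge\mathbb M(tg)$ for all $g\in\mathcal G_n$ and $|t|\le1$.

Part (i) is the first-order condition for an unpenalized intercept, the usual normalization in logistic density ratio models (Qin, 1998). It can be enforced by refitting the intercept, which only increases $\mathbb M$. Part (ii) asks the classifier to fit at least as well as some simple competitors, which we call *probes*. For a network, the probes can be single neurons, so a global optimum is not required.

**Lemma 1.** Under Assumption 1, $0\le\mathbb M(\hat f)\le\hat K\le\Delta\hat f$.

*Proof.* The first inequality is (ii) with $t=0$. Since $\hat f=\log(2\hat D)-\log(2-2\hat D)$,
$$\mathbb M(\hat f)=\mathbb P_n\hat f+(\mathbb P_n+\tilde{\mathbb P}_m)\log(2-2\hat D)=-\tilde{\mathbb P}_m\hat f+(\mathbb P_n+\tilde{\mathbb P}_m)\log(2\hat D).$$
By $\log z\le z-1$ and (i), both logarithmic terms are nonpositive. Hence $\mathbb M(\hat f)\le\hat K$ and $-\tilde{\mathbb P}_m\hat f\ge0$. ∎

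## 3. Frequentist Analysis

We first show that accepted fake data have nearly the same log-likelihood ratios as the real data. The concentration rate and the limiting shape follow.

### 3.1 Likelihood Ratios of Accepted Samples

Let $\mathcal H_n$ consist of all pointwise limits of finite sums $c_0+\sum_{j\ge1}c_jg_j$, where $c_0\in\mathbb R$, $g_j\in\mathcal G_n$ and $\sum_{j\ge1}|c_j|\le\Lambda$. The number of terms is unrestricted, so $\mathcal H_n$ may contain many functions that the classifier cannot represent.

**Assumption 2 (Approximation).** There is a sequence $a_n\to0$ such that every $u_\vartheta$ can be written as $\bar g_\vartheta+r_\vartheta$, with $\bar g_\vartheta\in\mathcal H_n$ and
$$\sup_{\theta\in\Theta}P_\theta\big[r_\vartheta^2\,e^{|r_\vartheta|/\Lambda}\big]\le a_n^2 .$$
We speak of the *bounded case* if, in addition, $F\le\Lambda$ and $\sup_\vartheta\|r_\vartheta\|_\infty\le a_n$.

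Let $\Gamma_n\in[\log n,\infty]$ be any nonrandom sequence such that
$$P_0^{(n)}\big(\alpha_n>e^{-\Gamma_n}\big)\to1.\tag{3}$$
For $\Gamma_n=\infty$, this says only that the ABC posterior is well defined. The remainder in our rate is
$$\rho_n=\begin{cases}a_n\min\{1,\sqrt{\Gamma_n/n}\}&\text{in the bounded case,}\\[2pt] a_n\sqrt{\Gamma_n/n}+\Gamma_n/n&\text{otherwise.}\end{cases}\tag{4}$$

**Lemma 2.** Under Assumptions 1 and 2, there is a constant $C_0$, depending only on $\Lambda$, with the following property. Put $\eta_n=C_0(\sqrt{\epsilon_n}+\rho_n)$. For all $\theta,\vartheta\in\Theta$, the event
$$E_{\theta,\vartheta}=\big\{\hat K\le\epsilon_n,\ |\Delta u_\vartheta|>\eta_n+2a_n\sqrt{K_\theta}\big\}$$
has probability at most $6e^{-2\Gamma_n}$ under $P_0^{(n)}\otimes P_\theta^{(m)}$.

The proof is in Appendix A.1.

### 3.2 Concentration Rate

The next two conditions do not involve the classifier. They are of the kind needed for the exact posterior to concentrate.

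**Assumption 3 (Model).** $W_n=\sup_\theta|(\mathbb P_n-P_0)u_\theta|=O_P(n^{-1/2})$.

**Assumption 4 (Prior Mass).** For some $\kappa>0$, we have $\Pi(K_\theta\le t^2)\ge t^\kappa/\Lambda$ for $0<t\le1$.

Assumption 4 is the prior mass condition of WKR. We call the prior *doubling* if $\Pi(K_\theta\le2t)\le\Lambda\,\Pi(K_\theta\le t)$ for all $t>0$.

Suppose that $\Theta$ is compact and convex and that $K_\theta\asymp\|\theta-\theta_0\|^2$. By the mean value theorem, $W_n\lesssim\sup_\theta\|(\mathbb P_n-P_0)\nabla\ell_\theta\|$. Assumption 3 therefore holds if the scores are square integrable and Lipschitz in $\theta$ with a square integrable constant (van der Vaart, 1998, Example 19.7). If the prior density is continuous and positive at an interior $\theta_0$, then the prior is doubling and $\kappa=d$.

**Theorem 1.** Let Assumptions 1–4 and (3) hold. There is a constant $C$, depending only on $\Lambda$ and $\kappa$, such that
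$$P_0^{(n)}\,\hat\Pi\big[K(p_0,p_\theta)>\lambda_n\big]\to0\tag{5}$$
with $\lambda_n=C(\epsilon_n+\rho_n^2+n^{-1}\log n)$. If the prior is doubling, then (5) holds with
$$\lambda_n=C(\epsilon_n+\rho_n^2)+M_n/n.\tag{6}$$

The proof is in Appendix A.2. When $K_\theta\gtrsim\|\theta-\theta_0\|^2$, the rate for $\|\theta-\theta_0\|$ is $\sqrt{\lambda_n}$.

In the bounded case with $a_n=O(n^{-1/2})$, we may take $\Gamma_n=\infty$. The rate (6) is then $C\epsilon_n+M_n/n$ at every threshold for which the ABC posterior exists, however much the classifier overfits. The next result gives existence, and supplies a finite $\Gamma_n$ for use when $a_n$ is larger.

**Proposition 1.** Let $m=n$ and let Assumptions 1 and 4 hold. Let $V_n$ be a $k$-dimensional space of bounded functions. Suppose that every possible $\hat f$ is within $\epsilon_n/4$, in supremum norm, of some $c+g$ with $c\in\mathbb R$, $g\in V_n$ and $\|g\|_\infty\le B_n$. Then (3) holds with
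$$\Gamma_n=k\log(1+8B_n/\epsilon_n)+(\kappa+1)\log n .$$

Theorem 1 also sharpens (1) at the large thresholds that WKR consider, with leading constant one.

**Corollary 1.** Let Assumptions 1–4 hold with a doubling prior. Suppose that $n^{-1/2}\le t_n\le\epsilon_n/2$ and
$$\sup_\theta\,(P_0^{(n)}\otimes P_\theta^{(m)})\big(|\hat K-K_\theta|>t_n\big)\to0.$$
Then (5) holds with $\lambda_n=\epsilon_n+t_n$.

Both statements are proved in Appendix A.3. The estimation error bound in Section 3.1 of WKR corresponds to $t_n=M_n\delta_n$. Corollary 1 thus removes the negative powers of $\epsilon_n$ from (1).

**Remark 1 (Comparison of assumptions).** Our hypotheses and those of WKR are not nested. We drop their entropy and discriminator tail conditions, and we add Assumptions 1–3. Some condition beyond $O_P(\delta_n)$ accuracy is unavoidable. Subtracting $\delta_n$ from the logit preserves that accuracy, yet it is equivalent to raising the threshold to $\epsilon_n+\delta_n$. A routine that returns $\hat f=0$ with probability $1/\log n$ also preserves it, yet accepts arbitrary prior draws at that frequency. The two parts of Assumption 1 exclude these two failures.

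### 3.3 Limiting Shape of the ABC Posterior

At very small thresholds, the algorithm loses no information.

**Theorem 2.** Let $m=n$, and let Assumptions 1–4 and (3) hold with a doubling prior. If $n(\epsilon_n+\rho_n^2)\to0$, then
$$\sup_S\big|\hat\Pi(S)-\Pi(S\mid\mathbf X)\big|\to0\quad\text{in }P_0^{(n)}\text{-probability}.$$

The proof, in Appendix A.4, uses neither identifiability nor asymptotic normality.

To describe intermediate thresholds exactly, we specialize to logistic regression. Given a finite-dimensional space $V_n$ of bounded functions, the *series classifier* maximizes $\mathbb M(c+g)$ over $c\in\mathbb R$ and $g\in V_n$ with $\|g\|_\infty\le n$. The norm bound ensures that a maximizer exists.

**Assumption 5 (Regularity).**

(i) The point $\theta_0$ is interior to $\Theta$, the prior has a density that is continuous and positive at $\theta_0$, and $K_\theta\asymp\|\theta-\theta_0\|^2$ on $\Theta$. For a score $\dot\ell$ with nonsingular $I_0=P_0\dot\ell\dot\ell'$,
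$$\|p_\theta/p_0-1-(\theta-\theta_0)'\dot\ell\|_{L_2(P_0)}=O(\|\theta-\theta_0\|^2)\quad\text{as }\theta\to\theta_0.$$

(ii) The space $V_n$ has an $L_2(P_0)$-orthonormal basis $1,\phi_1,\dots,\phi_k$, and $\phi=(\phi_1,\dots,\phi_k)'$ satisfies $\sup_x\|\phi(x)\|\le\Lambda\sqrt k$. The $L_2(P_0)$ distance from each coordinate of $\dot\ell$ to $V_n$ tends to zero. Finally, $k\to\infty$ and $k^{10}\le n$.

The orthonormal basis is used only in the analysis. Define
$$\hat\theta_n=\theta_0+I_0^{-1}\mathbb P_n\dot\ell,\qquad z_n=\frac{n\epsilon_n-k}{\sqrt k},\qquad \zeta_n=\frac{n\|\mathbb P_n\phi\|^2-k}{\sqrt k}.$$
Here $\hat\theta_n$ is the usual efficient centering, and the proof shows that $\zeta_n=O_P(1)$.

**Theorem 3.** Use the series classifier with $m=n$. Let Assumptions 1–3 and 5 hold, and let $1\le n\epsilon_n=O(k)$. Consider the ABC posterior law of
$$y=\sqrt{n/v_n}\;I_0^{1/2}(\theta-\hat\theta_n).$$
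In each case below, its total variation distance from the law with density proportional to $q$ tends to zero in probability.

(i) If $z_n\to-\infty$, take
$$v_n=\frac{2}{3-\sqrt{1+8n\epsilon_n/k}},\qquad q(y)=e^{-\|y\|^2/2}.$$

(ii) If $z_n=O(1)$, take $v_n=\sqrt k$ and $q(y)=\Phi\big((2z_n-\zeta_n-\|y\|^2)/\sqrt6\big)$, where $\Phi$ is the standard normal distribution function.

(iii) If $z_n\to+\infty$, take $v_n=n\epsilon_n-k$ and $q(y)=\mathbb I(\|y\|^2\le2)$.

In cases (ii) and (iii), $\log\alpha_n=\frac d2\log(v_n/n)+O_P(1)$. In case (i), with $s_n=1-1/v_n$,
$$\log\alpha_n=\frac d2\log\frac{v_n}n-\frac k2\big(s_n^2-s_n-\log s_n\big)\big(1+o_P(1)\big).\tag{7}$$

The proof is in Appendix A.5. Every threshold sequence in the stated range has a subsequence in one of the three cases. The exact KL rate is therefore
$$\frac{v_n}{n}\asymp\Big(\epsilon_n-\frac kn\Big)_++\frac{k/n}{\sqrt k+(k-n\epsilon_n)_+}.\tag{8}$$
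This is of order $\epsilon_n$ at $\epsilon_n=2k/n$ and is never of smaller order than $1/n$. Neither term of the general bound $\epsilon_n+1/n$ can be dropped.

**Remark 2 (Accuracy and cost).** The squared stochastic error of the series classifier is of order $k/n$. At $\epsilon_n=k/n$, the KL rate is already $\sqrt k/n$, and the cost $1/\alpha_n$ per accepted draw is polynomial in $n$. This is the rate familiar from chi-square testing (Ingster and Suslina, 2003).

At $\epsilon_n=ck/n$ with fixed $c\in(0,1)$, the rate is $1/n$ and the cost is $n^{d/2}$ times a factor exponential in $k$. For instance, $c=3/8$ gives a Gaussian limit with twice the variance of the exact posterior. If $k=o(\log n)$, the parametric rate costs only $n^{d/2+o_P(1)}$ simulations per draw.

## 4. Examples

In both examples, $m=n$, the sample space is $[-1,1]^{d_x}$, and Assumptions 3 and 4 hold with a doubling prior. We assume that the functions $u_\theta$ are bounded in the Hölder space $C^\gamma$. This holds when $\Theta$ is convex, $K_\theta\gtrsim\|\theta-\theta_0\|^2$, and the scores $\nabla\ell_\theta$ are bounded in $C^\gamma$ as functions of $x$.

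### 4.1 ReLU Networks of Any Size

Let $\gamma>d_x/2+2$ be an integer. Let $\hat f$ maximize $\mathbb M$ over a fully connected ReLU network with at least one hidden layer. Its depth and widths may depend on $n$ in any way. The output bias is free, and all other parameters lie in a bounded interval, also depending on $n$, that contains $[-1,1]$.

Take as probes the single neurons $g(x)=(w'x-b)_+$ with $\|w\|_1\le1$ and $|b|\le1$. The network represents $tg$ for $|t|\le1$, so Assumption 1 holds with $F=2$.

Assumption 2 follows from the Fourier argument of Barron (1993) and Breiman (1993). Extend $u_\theta$ to $\mathbb R^{d_x}$ with uniformly bounded Sobolev norm of order $\gamma$. By the Cauchy–Schwarz inequality, its Fourier transform satisfies $\int(1+\|\xi\|_1^2)|\hat u_\theta(\xi)|\,d\xi\le C$. Each Fourier mode has the form $\psi(z)=\cos(\|\xi\|_1z+c)$ with $z=\xi'x/\|\xi\|_1\in[-1,1]$, and
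$$\psi(z)=\psi(-1)+\psi'(-1)(z+1)_++\int_{-1}^1\psi''(b)(z-b)_+\,db .$$
Thus $u_\theta$ is a constant plus a mixture of probes under a signed measure of uniformly bounded variation. For $\Lambda$ large, $u_\theta\in\mathcal H_n$, so we are in the bounded case with $a_n=\rho_n=0$.

Without its output bias, the network class is compact in supremum norm. Proposition 1, applied to the span of a finite $\epsilon_n/4$-net, gives (3). Hence, for every threshold sequence and every architecture,
$$\lambda_n=C\epsilon_n+M_n/n,$$
and the exact posterior is recovered when $n\epsilon_n\to0$.

### 4.2 Spline Logistic Regression

Use the series classifier with tensor-product splines of fixed degree at least $\gamma$ on a uniform grid. Choose the usual dimension $k\asymp n^{d_x/(2\gamma+d_x)}$, which corresponds to $\delta_n=n^{-\gamma/(2\gamma+d_x)}$. With splines bounded by a large constant as probes, the bounded case holds with $a_n\asymp k^{-\gamma/d_x}\asymp\delta_n$.

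For $\epsilon_n\ge n^{-2}$, Proposition 1 gives $\Gamma_n\lesssim k\log n$, and so
$$\lambda_n=C(\epsilon_n+\delta_n^4\log n)+M_n/n .$$
The term involving $\delta_n$ is $o(1/n)$ as soon as $\gamma>d_x/2$. If $p_0$ is bounded above and away from zero and $\gamma>9d_x/2$, then Assumption 5(ii) holds as well.

For a concrete comparison, take a regular model with $d=3$, $d_x=1$ and $\gamma=5$.

| Result | Threshold | KL rate |
|---|---|---|
| Bound (1), optimized | $n^{-5/44}$ | $n^{-5/44}$ |
| Theorem 3(iii) | $2k/n$ | $n^{-10/11}=\delta_n^2$ |
| Theorem 3(ii) | $k/n$ | $n^{-21/22}$ |
| Theorem 3(i) | $k/(2n)$ | $n^{-1}$ |

## 5. Discussion

The estimation error of the classifier does not limit the accuracy of ABC via classification. A classifier that overfits rejects more often, but the samples it accepts still match the real data in the directions that matter for the likelihood. Its complexity is paid for in simulations.

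That cost can be large. Equation (7) shows that it is exponential in $k$ well below the transition, and we give no useful cost bound for large networks. The exact transition is established only for series classifiers, and we have not optimized the condition $k^{10}\le n$. All results concern the accept/reject posterior in a correctly specified model with common support. The exponential kernel of WKR is not treated.

## Appendix A. Proofs

We may assume $\rho_n<\infty$, since otherwise there is nothing to prove.

### A.1 Proof of Lemma 2

Put $t=\sqrt{\epsilon_n}$, $x=2\Gamma_n$ and $w=(2/t)\log\cosh(tF/2)$. Then $0\le w\le\min(tF^2/4,F)$.

On $\{\hat K\le\epsilon_n\}$, Lemma 1 and Assumption 1(ii) give $\mathbb M(\pm tg)\le t^2$ for every probe $g$. By (2), $|\Delta g|\le2t+(\mathbb P_n+\tilde{\mathbb P}_m)w$. The functional $\Delta$ is linear, vanishes on constants and is continuous under pointwise limits. Therefore
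$$|\Delta\bar g_\vartheta|\le\Lambda\big\{2t+(\mathbb P_n+\tilde{\mathbb P}_m)w\big\}.\tag{9}$$

Let $P$ be any member of the model. Using $e^z\le1+ze^z$ and $z^2\le2e^z$ for $z\ge0$,
$$Pe^{w/(2\Lambda)}\le1+\frac t{8\Lambda}P\big[F^2e^{F/(2\Lambda)}\big]\le1+2\Lambda t .$$
By Chernoff's bound and $m\ge n$, each of $\mathbb P_nw$ and $\tilde{\mathbb P}_mw$ exceeds $4\Lambda^2t+2\Lambda x/n$ with probability at most $e^{-x}$.

Now let $r=r_\vartheta$. For $|s|\le1/\Lambda$, Assumption 2 gives
$$\log Pe^{s(r-Pr)}\le P(e^{sr}-1-sr)\le s^2a_n^2/2 .$$
So each of $|(\mathbb P_n-P_0)r|$ and $|(\tilde{\mathbb P}_m-P_\theta)r|$ exceeds $a_n\sqrt{2x/n}+2\Lambda x/n$ with probability at most $2e^{-x}$. Since $\int(\sqrt{p_0}-\sqrt{p_\theta})^2\le K_\theta$, the Cauchy–Schwarz inequality gives
$$|(P_0-P_\theta)r|\le\sqrt{K_\theta}\,\{2(P_0+P_\theta)r^2\}^{1/2}\le2a_n\sqrt{K_\theta}.$$
Adding these bounds to (9) proves the general case.

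In the bounded case $w\le t\Lambda^2/4$, so the right side of (9) is always at most $Ct$. If $\Gamma_n<n$, Hoeffding's inequality gives the bounds for $r$ without the term $2\Lambda x/n$. If $\Gamma_n\ge n$, then $|\Delta r|\le2a_n=2\rho_n$ always, and $E_{\theta,\vartheta}$ is empty. ∎

### A.2 Proof of Theorem 1

Choose $C$ large enough that $\eta_n\le\sqrt{\lambda_n}/32$, and take $n$ large enough that $a_n\le1/32$. Since $n\lambda_n\to\infty$, the event
$$\Omega_n=\{W_n\le\sqrt{\lambda_n}/32,\ \alpha_n>e^{-\Gamma_n}\}$$
has probability tending to one. Define
$$T(\theta,\vartheta)=P_\theta^{(m)}(E_{\theta,\theta}\cup E_{\theta,\vartheta}),$$
a function of $\mathbf X$. By Lemma 2, its expectation is at most $12e^{-2\Gamma_n}$.

Fix $\mathbf X\in\Omega_n$, and take $\theta,\vartheta$ with $K_\theta>\lambda_n$ and $K_\vartheta\le\lambda_n/4$. Suppose that $\tilde{\mathbf X}$ is accepted and lies outside $E_{\theta,\theta}\cup E_{\theta,\vartheta}$. For $u\in\{u_\theta,u_\vartheta\}$,
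$$|(\tilde{\mathbb P}_m-P_0)u|\le\eta_n+2a_n\sqrt{K_\theta}+W_n\le\sqrt{K_\theta}/8 .$$
It follows that
$$\tilde{\mathbb P}_m(\ell_\theta-\ell_\vartheta)\le-K_\theta+\frac{K_\theta}8+K_\vartheta+\frac{\sqrt{K_\theta K_\vartheta}}8\le-\frac{K_\theta}2.\tag{10}$$
On these samples, $p_\theta^{(m)}/p_\vartheta^{(m)}\le e^{-nK_\theta/2}$. The set of accepted samples does not depend on the parameter that generated them, so
$$L_n(\theta)\le e^{-nK_\theta/2}L_n(\vartheta)+T(\theta,\vartheta).$$

Average over $\vartheta\sim\Pi(\cdot\mid K_\vartheta\le\lambda_n/4)$, integrate over $\{K_\theta>\lambda_n\}$ with respect to $\Pi$, and divide by $\alpha_n$. This gives
$$\hat\Pi(K_\theta>\lambda_n)\le\frac{\int_{K_\theta>\lambda_n}e^{-nK_\theta/2}\,d\Pi(\theta)}{\Pi(K_\vartheta\le\lambda_n/4)}+\frac{\bar T}{\alpha_n},\tag{11}$$
where $P_0^{(n)}\bar T\le12e^{-2\Gamma_n}$ by Fubini's theorem. The expectation of $\bar T/\alpha_n$ over $\Omega_n$ is at most $12e^{-\Gamma_n}\le12/n$. If $\Gamma_n=\infty$, then $\bar T=0$.

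By Assumption 4, the first term in (11) is $O(n^{\kappa/2}e^{-n\lambda_n/2})$. It vanishes when $n\lambda_n\ge(\kappa+1)\log n$, which proves the first claim.

For a doubling prior, use the shells $2^j\lambda_n<K_\theta\le2^{j+1}\lambda_n$, as in Ghosal et al. (2000). The first term in (11) is then at most
$$\sum_{j\ge0}\Lambda^{j+3}\exp(-2^{j-1}n\lambda_n),$$
which vanishes whenever $n\lambda_n\to\infty$. ∎

### A.3 Proofs of Proposition 1 and Corollary 1

*Proposition 1.* The functional $g\mapsto\mathbb P_ng$ lies in the unit ball of the dual of $(V_n,\|\cdot\|_\infty)$. By a volume comparison, this ball can be partitioned into $N\le(1+8B_n/\epsilon_n)^k$ Borel sets of diameter at most $\epsilon_n/(2B_n)$. This divides the samples of size $n$ into $N$ cells. If $\mathbf X$ and $\tilde{\mathbf X}$ share a cell, Lemma 1 gives
$$\hat K\le\Delta\hat f\le\epsilon_n/2+2(\epsilon_n/4)=\epsilon_n .$$
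So $\alpha_n$ is at least the mass of the cell of $\mathbf X$ under $\bar P=\int P_\theta^{(n)}d\Pi(\theta)$.

Let $S$ be the union of the cells of $\bar P$-mass at most $e^{-\Gamma_n}$. Then $\bar P(S)\le Ne^{-\Gamma_n}\le n^{-\kappa-1}$. When $K_\theta\le n^{-2}$, Pinsker's inequality gives $P_0^{(n)}(S)\le P_\theta^{(n)}(S)+n^{-1/2}$. Averaging over such $\theta$,
$$P_0^{(n)}(S)\le\frac{\bar P(S)}{\Pi(K_\theta\le n^{-2})}+n^{-1/2}\le\frac\Lambda n+n^{-1/2}\to0.\qquad∎$$

*Corollary 1.* Put $\pi_n=\Pi(K_\theta\le\epsilon_n/2)$, so that $\pi_n\ge n^{-\kappa/4}/\Lambda$. Uniformly over $K_\theta\le\epsilon_n/2$, the expectation of $1-L_n(\theta)$ tends to zero. By Markov's inequality, $\alpha_n\ge\pi_n/2$ with probability tending to one.

Thus (3) holds with $\Gamma_n=(\kappa+1)\log n$, and $\rho_n^2=O(n^{-1}\log n)=o(\epsilon_n)$. Theorem 1 confines the posterior to $\{K_\theta\le C\epsilon_n\}$. By doubling, this set has prior mass $O(\pi_n)$. Uniformly over $K_\theta>\epsilon_n+t_n$, the expectation of $L_n(\theta)$ tends to zero. Hence the integral of $L_n$ over $\{\epsilon_n+t_n<K_\theta\le C\epsilon_n\}$ is $o_P(\pi_n)$. Dividing by $\alpha_n$ completes the proof. ∎

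### A.4 Proof of Theorem 2

We have $\sqrt n\,\eta_n\to0$ and $a_n\to0$. Choose $M_n\to\infty$ so slowly that $M_n\le\log\log n$ and
$$\tau_n=2\sqrt{nM_n}\,\eta_n+4a_nM_n\to0 .$$
Let $U=\{K_\theta\le M_n/n\}$. Theorem 1 gives $\hat\Pi(U^c)=o_P(1)$.

Work on $\Omega_n$ with $\lambda_n=M_n/n$. Inequality (10) then holds with $\mathbb P_n$ in place of $\tilde{\mathbb P}_m$. So $\Pi(U^c\mid\mathbf X)$ is bounded by the first term of (11), and also tends to zero.

Let $\theta,\vartheta\in U$. Accepted samples outside $E_{\theta,\theta}\cup E_{\theta,\vartheta}$ satisfy $n|\Delta(\ell_\theta-\ell_\vartheta)|\le\tau_n$. A change of measure gives
$$L_n(\theta)\le e^{\tau_n}\frac{p_\theta^{(n)}(\mathbf X)}{p_\vartheta^{(n)}(\mathbf X)}L_n(\vartheta)+T(\theta,\vartheta).$$
Average over $\vartheta$ drawn from the exact posterior conditioned on $U$. Since $|n\mathbb P_n\ell_\vartheta|\le2M_n$ on $U$, this law has density at most $e^{4M_n}\le\log^4n$ with respect to $\Pi(\cdot\mid U)$. Integrating over $\theta\in S\cap U$ and dividing by $\alpha_n$ gives
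$$\hat\Pi(S\cap U)\le e^{\tau_n}\frac{\Pi(S\mid\mathbf X)}{\Pi(U\mid\mathbf X)}+\frac{\log^4n}{\alpha_n}\iint T(\theta,\vartheta)\,\Pi(d\vartheta\mid U)\,\Pi(d\theta).$$
The last term does not depend on $S$, and its expectation over $\Omega_n$ is at most $12n^{-1}\log^4n$. Hence $\sup_S\{\hat\Pi(S)-\Pi(S\mid\mathbf X)\}=o_P(1)$. Taking complements gives the other direction. ∎

### A.5 Proof of Theorem 3

We use the following consequence of Zaitsev (1987), stated as inequality (1.1) in Berthet and Mason (2006). Let $Y_1,\dots,Y_n$ be independent centered vectors in $\mathbb R^k$ with $\|Y_i\|\le B$. For each $\omega>0$, they can be coupled with a centered Gaussian vector $Y^*$, having the covariance of $\sum_iY_i$, so that
$$P\Big(\Big\|\sum_iY_i-Y^*\Big\|>\omega\Big)\le C_1k^2\exp\Big(-\frac{C_2\,\omega}{k^2B}\Big).\tag{12}$$
The constants $C_1,C_2>0$ are universal.

We also need two lemmas. Let $\mu=(\mathbb P_n+\tilde{\mathbb P}_n)/2$, $\psi=\phi-\mu\phi$ and $\hat\Sigma=\mu\psi\psi'$.

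**Lemma 3.** If $\|\hat\Sigma-\mathrm{Id}\|\le\omega$ and $\sqrt k\|\Delta\phi\|\le\omega$ for a sufficiently small $\omega$, then $\hat K=\frac12\|\Delta\phi\|^2(1+O(\omega))$. The constants depend only on $\Lambda$.

*Proof.* Write $f=c+\beta'\psi$. By (2),
$$\mathbb M(f)=\tfrac12\beta'\Delta\phi-2\mu\log\cosh(f/2),$$
which is strictly concave in $(c,\beta)$. If $\Delta\phi=0$, the maximizer is zero. Otherwise, on the ball $\|(c,\beta)\|\le3\|\Delta\phi\|$ we have $\|f\|_\infty=O(\omega)$ and
$$\mathbb M(f)=\tfrac12\beta'\Delta\phi-\tfrac14\|(c,\beta)\|^2(1+O(\omega)).$$
This is negative on the boundary, while $\mathbb M(0)=0$. So the unconstrained maximizer lies inside the ball. It satisfies the norm constraint and therefore equals $\hat f$.

Let $\chi=\hat f-2\tanh(\hat f/2)$, so that $|\chi|\le|\hat f|^3$. The first-order conditions read
$$c=\mu\chi,\qquad\hat\Sigma\beta=\Delta\phi+\mu(\psi\chi).$$
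Since $\mu\hat f^2=O(\|\Delta\phi\|^2)$, we get $c=O(\omega\|\Delta\phi\|^2)$. Also $\|\mu(\psi\chi)\|\le\|\hat\Sigma\|^{1/2}(\mu\chi^2)^{1/2}=O(\omega^2\|\Delta\phi\|)$, so $\|\beta-\Delta\phi\|=O(\omega\|\Delta\phi\|)$. Finally, $\mathbb P_n\psi=\Delta\phi/2$ gives $\hat K=c+\beta'\Delta\phi/2$. ∎

For $b\ge0$, define $G(b,R)=P(\|Y\|\le R)$, where $Y\sim N(be_1,\mathrm{Id}_k)$.

**Lemma 4.** (a) For $t\ge1$,
$$G(b,R)\le G(b,tR)\le e^{(t-1)(k+Rb)}G(b,R).$$
For $R\ge1$, $G(b,R)\ge\exp\{-Ck\log(2k)-b^2\}$.

(b) Let $R^2=k(s+s^2)$, where $s=s_k\in(0,1)$ and $(1-s)\sqrt k\to\infty$. For each fixed $M$, uniformly over $|b^2-k|\le M\sqrt k$,
$$\partial_b\log G(b,R)=-(1-s)\,b\,(1+o(1)),\qquad \log G(b,R)=-\tfrac k2(s^2-s-\log s)(1+o(1)).$$

*Proof.* (a) Let $\varphi$ be the standard Gaussian density. Then $G(b,tR)=t^k\int_{\|y\|\le R}\varphi(ty-be_1)\,dy$, and on this domain $\varphi(ty-be_1)\le e^{(t-1)Rb}\varphi(y-be_1)$. For the last claim, integrate over the cube $[-k^{-1/2},k^{-1/2}]^k$, where the density of $Y$ is at least $(2\pi)^{-k/2}e^{-1-b^2}$.

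(b) We use exponential tilting. Let $Q=N(sbe_1,s\,\mathrm{Id})$ and $\beta=1/s-1$. Computing the density ratio gives
$$G(b,R)=s^{k/2}e^{\beta R^2/2-(1-s)b^2/2}\,Qw,\qquad w(y)=e^{\beta(\|y\|^2-R^2)/2}\,\mathbb I(\|y\|\le R)\le1.\tag{13}$$
Under $Q$, write $Y=sbe_1+\sqrt s\,\xi$ with $\xi$ standard Gaussian. Then
$$\frac{\|Y\|^2-R^2}{s\sqrt k}=\frac{\|\xi\|^2-k}{\sqrt k}+\frac{2\sqrt s\,b}{\sqrt k}\,\xi_1+\frac{s(b^2-k)}{\sqrt k}.$$
Along any admissible sequence of $b$, every subsequence of this variable has a further subsequence with a normal limit of variance at least 2. So it lies in $[-1,0]$ with probability bounded away from zero, uniformly in $b$. Since $\beta s=1-s$,
$$0\le\log(1/Qw)\le C+(1-s)\sqrt k/2.\tag{14}$$

Insert (14) and $\beta R^2=k(1-s^2)$ in (13). This gives
$$\log G=-\tfrac k2(s^2-s-\log s)+O\big((1-s)\sqrt k\big).$$
The error is of smaller order because $s^2-s-\log s\ge(1-s)^2$.

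Next, $\partial_b\log G=\bar y-b$, where $\bar y$ is the mean of $Y_1$ under $N(be_1,\mathrm{Id})$ conditioned on $\|Y\|\le R$. This conditional law has density $w/Qw\le1/Qw$ with respect to $Q$. By Jensen's inequality, for every real $t$,
$$t(\bar y-sb)\le st^2/2+\log(1/Qw).$$
Hence $|\bar y-sb|\le\{2\log(1/Qw)\}^{1/2}$. By (14), this is $o((1-s)b)$. ∎

We now prove the theorem. Put
$$R=\sqrt{2n\epsilon_n},\quad H=\sqrt k\log n,\quad x=k\log^3n,\quad \omega=k^{7/2}n^{-1/2}\log^4n .$$
Then $1\le R\lesssim\sqrt k$, and $\omega k\log n\to0$ because $k^{10}\le n$. Write $h=\sqrt n(\theta-\theta_0)$, $Z=\sqrt n\,\mathbb P_n\phi$ and $A=P_0\phi\dot\ell'$.

**Step 1: Localization.** Assumption 5 implies Assumption 4. Proposition 1 gives (3) with $\Gamma_n\asymp k\log n$, so Theorem 1 applies with $n\lambda_n\lesssim k\log n=o(H^2)$. Therefore
$$\hat\Pi(\|h\|>H)=o_P(1).\tag{15}$$

**Step 2: Gaussian approximation with small relative error.** By Markov's inequality, with probability tending to one, $\|Z\|\le H$ and $\|\mathbb P_n\phi\phi'-\mathrm{Id}\|\le\omega$. Fix such an $\mathbf X$. All bounds in this step are uniform over these $\mathbf X$ and over $\|h\|\le H$.

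Bessel's inequality and Assumption 5(i) give $\|A\|\le C$ and
$$\|\sqrt nP_\theta\phi-Ah\|\le CH^2/\sqrt n .$$
For a unit vector $a$,
$$|(P_\theta-P_0)(a'\phi)^2|\le\Lambda\sqrt k\,\|p_\theta/p_0-1\|_{L_2(P_0)}\le CH\sqrt{k/n}.$$
Thus $P_\theta\phi\phi'$ and the covariance $\Sigma_\theta$ of $\phi$ under $P_\theta$ are both within $CH\sqrt{k/n}$ of the identity.

Apply (12) to $Y_i=(\phi(\tilde X_i)-P_\theta\phi)/\sqrt n$, with $B=2\Lambda\sqrt{k/n}$. We obtain a standard Gaussian $\xi\in\mathbb R^k$ such that, for large $n$, each of the following fails with probability at most $e^{-x}$:
$$\|\sqrt n(\tilde{\mathbb P}_n-P_\theta)\phi-\Sigma_\theta^{1/2}\xi\|\le\omega,\qquad\|\xi\|\le3\sqrt x,\qquad\|(\tilde{\mathbb P}_n-P_\theta)\phi\phi'\|\le Ck\sqrt{x/n}.$$
The second bound is Gaussian concentration. The third is the bounded differences inequality for the Frobenius norm, using $\|\phi\phi'\|_F\le\Lambda^2k$.

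The quantities $H^2/\sqrt n$, $H\sqrt{kx/n}$ and $k\sqrt{x/n}$ are all $o(\omega)$. So when the three bounds hold,
$$\|\sqrt n\,\Delta\phi-(Z-Ah-\xi)\|\le C\omega,\qquad\sqrt k\|\Delta\phi\|\le C\omega,\qquad\|\hat\Sigma-\mathrm{Id}\|\le C\omega .$$
Lemma 3 then gives $\sqrt{2n\hat K}=(\|Z-Ah-\xi\|+O(\omega))(1+O(\omega))$. Put $b=\|Z-Ah\|\le CH$. Since $R\ge1$,
$$G\big(b,R(1-C\omega)\big)-3e^{-x}\le L_n(\theta)\le G\big(b,R(1+C\omega)\big)+3e^{-x}.$$

By Lemma 4(a), the changes of radius alter $\log G$ by $O(\omega(k+RH))=o(1)$. The same lemma gives $G(b,R)\ge e^{-Ck\log^2n}\gg e^{-x}$. Hence
$$L_n(\theta_0+h/\sqrt n)=G(\|Z-Ah\|,R)\,(1+o(1))\quad\text{uniformly over }\|h\|\le H.\tag{16}$$

**Step 3: Centering.** Assumption 5(i) implies $P_0\dot\ell=0$. So $A'\phi$ is the projection of $\dot\ell$ on $V_n$, and it converges to $\dot\ell$ in $L_2(P_0)$. It follows that $A'A\to I_0$ and
$$\hat h:=(A'A)^{-1}A'Z=\sqrt n(\hat\theta_n-\theta_0)+o_P(1)=O_P(1).$$
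The variable $\|Z\|^2$ has mean $k$ and variance at most $2k+\Lambda^4k^2/n$, so $\zeta_n=O_P(1)$.

For the moment, use the coordinate $y=v_n^{-1/2}(A'A)^{1/2}(h-\hat h)$. By orthogonality,
$$\|Z-Ah\|^2=b(y)^2:=\nu_n+v_n\|y\|^2,\qquad\nu_n=\|Z\|^2-\|A\hat h\|^2=k+\zeta_n\sqrt k+O_P(1).$$
By tightness, it suffices to treat deterministic sequences of datasets along which (16) holds, the $O_P(1)$ terms are bounded and the $o_P(1)$ terms vanish. Passing to subsequences, we may assume that $\zeta_n\to\zeta$ and, in case (ii), that $z_n\to z$.

**Step 4: Pointwise limits.** Let $q_n(y)=G(b(y),R)/G(b(0),R)$.

In case (i), $s_n=1-1/v_n$ solves $R^2=k(s_n+s_n^2)$. Equivalently, $(1-s_n)(2+s_n)\sqrt k=-2z_n$. So Lemma 4(b) applies and $v_n=o(\sqrt k)$. Integrating $\partial_b\log G$ from $b(0)$ to $b(y)$ gives
$$\log q_n(y)=-\tfrac12(1-s_n)v_n\|y\|^2(1+o(1))\to-\|y\|^2/2 .$$

For the other cases, write $\|Y\|^2=\|\xi\|^2+2b\xi_1+b^2$, which has mean $k+b^2$ and variance $2k+4b^2$. In case (ii), $b(y)^2/k\to1$, and the central limit theorem gives
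$$G(b(y),R)\to\Phi\big((2z-\zeta-\|y\|^2)/\sqrt6\big).$$
In case (iii), $\sqrt k\ll v_n\lesssim k$, so $\|Y\|^2=2k+v_n\|y\|^2+o_P(v_n)$, while $R^2=2k+2v_n$. Hence $G(b(y),R)\to\mathbb I(\|y\|^2<2)$ whenever $\|y\|^2\ne2$.

**Step 5: Total variation and acceptance probability.** The Gaussian measure of a ball is a log-concave function of its center (Prékopa, 1973), and $Z-Ah$ is affine in $y$. Thus $q_n$ is log-concave. It is also radial with $q_n(0)=1$, so $q_n\le1$.

By Step 4, there is a fixed $t_0$ such that $q_n\le1/2$ on $\{\|y\|=t_0\}$ for large $n$. Log-concavity gives $q_n(y)\le2^{-\|y\|/t_0}$ for $\|y\|\ge t_0$. By dominated convergence, $q_n$ converges in $L_1(\mathbb R^d)$ to its pointwise limit.

Since $v_n\lesssim k=o(H^2)$, the region $\|h\|\le H$ exhausts $\mathbb R^d$ in the coordinate $y$. On this region the prior density is $\pi(\theta_0)(1+o(1))$. Together with (15) and (16), this proves the stated limits in total variation.

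The coordinate in the theorem differs from the present one by an affine map that tends to the identity. Such maps act continuously on $L_1$, so the limits are unchanged.

Finally, the same change of variables gives
$$\alpha_n\asymp(v_n/n)^{d/2}\,G(b(0),R).$$
The last factor is bounded away from zero in cases (ii) and (iii). In case (i), Lemma 4(b) yields (7). ∎
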